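# THE COST OF BRINGING A KELVIN-VOIGT BEAM TO REST: MINIMUM TIME, MINIMUM TORQUE AND SWITCHING TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the rest-to-rest rotation of a linear flexible beam with Kelvin-Voigt damping and a single input. Exact rest cannot be reached, so the maneuver is posed with a tolerance $\varepsilon$ on the terminal energy and the squared terminal errors. We determine how the solution behaves as $\varepsilon\to0$.

Let $c$ be the retardation time of the material. With a fixed torque bound, the minimum time is asymptotic to $\frac c4\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we find the next two terms in the denominator. With a fixed final time and no bound, the least torque is $\varepsilon^{-1/8+o(1)}$. The time-optimal control is bang-bang. Outside an arbitrarily small final fraction of the maneuver, its switching times are asymptotically distributed according to the Marchenko-Pastur law. A conforming Galerkin model with $Q$ excited frequencies can be stopped exactly, in minimum time $2cQ(1+o(1))$ as $Q\to\infty$.

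The proofs cover linear single-input Kelvin-Voigt structures whose eigenvalues grow regularly like $k^p$, $p>1$, and whose modal gains are eventually bounded below by a power of $k$.

# CHAPTER 1. INTRODUCTION

## 1.1 BACKGROUND

Baker [Bak.1] develops optimal control algorithms for evolution equations and tests them by slewing a viscoelastic tube. To improve conditioning, he replaces the requirement that the tube end at rest by inequalities with tolerance $\varepsilon=10^{-4}$. He remarks that the tolerance can be made too small to matter in practice.

With $\varepsilon=0$, however, the linear problem has no feasible point. Infinitely many modes of a Kelvin-Voigt structure are overdamped, and their slow decay rates accumulate at $1/c$. The Laplace transform of a control that stops all of them must vanish identically. We therefore ask what the minimum time, the required torque and the optimal control do as the tolerance is removed.

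## 1.2 EARLIER WORK

**CONTROLLABILITY:** The obstruction just described is known. Rosier and Rouchon [Ros.1] proved that a Kelvin-Voigt string with boundary control is not spectrally controllable, and studied its approximate controllability. Micu [Mic.1] treated the same phenomenon for the linearized Benjamin-Bona-Mahony equation and estimated the cost of controlling finitely many modes. For hinged beams with fractional damping and finitely many distributed inputs, Avdonin, Edward and Ivanov [Avd.1] located the damping exponent at which null controllability is lost. They note that their methods mostly do not apply to Kelvin-Voigt damping. We know of no earlier sharp rate in $\varepsilon$ for the time or the cost in this case.

**TIME-OPTIMAL CONTROL:** Slewing with a fixed number of modes is treated in [Sin.1], and Keppler [Kep.1] solves the case of one undamped mode in closed form. Dalin, Ovseevich and Margaliot [Dal.1] give a linear lower bound for the number of switches of a fixed finite dimensional system with a complex dominant mode. Here all but finitely many modes have real exponents, and we obtain the limiting distribution of the switches.

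**METHODS:** We use constrained equilibrium measures, due to Rakhmanov [Rak.1], written as mixtures of arcsine laws as in [Kui.1]. That weighted polynomials $P(s)e^{-s}$ of degree $N$ live on $[0,2N]$ is classical [Mha.1]. Our controls combine a multiplier of the Fattorini-Russell type [Fat.1] with a variant of Kaiser's Bessel window [Kai.1].

# CHAPTER 2. PROBLEM FORMULATION

## 2.1 EXAMPLE - SLEWING OF A TUBE

A tube of unit length, density $m$ and stiffness $EI$ carries a tip mass $M>0$. Let $\Theta$ be the hub angle and $w$ the deflection. The input $u$ is a constant multiple of the torque, and

$$\ddot\Theta=u,\qquad mw_{tt}+EI(w+cw_t)_{xxxx}=-mxu,\tag{2.1.1}$$

with $w=w_x=0$ at $x=0$ and

$$(w+cw_t)_{xx}=0,\qquad M(w_{tt}+u)=EI(w+cw_t)_{xxx}\quad\text{at }x=1.\tag{2.1.2}$$

This is the model (A2.2.1)-(A2.2.2) of [Bak.1], with $c=C/E$ and without the centrifugal terms. Those terms are also omitted in the computations reported there.

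The tube starts at rest. At the final time, each of $(\Theta-\Theta_*)^2$, $\dot\Theta^2$, the potential energy and the kinetic energy must be at most $\varepsilon$. We count the tip mass in the kinetic energy, whereas (8.2.7) of [Bak.1] counts only the tube.

## 2.2 ABSTRACT FORMULATION

Let $A$ be a self-adjoint operator on a real Hilbert space $H$, with an orthonormal eigenbasis $\phi_k$ and eigenvalues $0<\mu_1\le\mu_2\le\cdots$. Fix $c>0$, $\Theta_*>0$ and $b=\sum b_k\phi_k\in H$. Consider

$$\ddot\Theta=u,\qquad \ddot w+cA\dot w+Aw=bu,\tag{2.2.1}$$

with zero initial state. The state is $\mathbf x=(\Theta,\dot\Theta,w,\dot w)\in\mathbb R^2\times D(A^{1/2})\times H$, and the desired state is $\mathbf x_*=(\Theta_*,0,0,0)$.

**Assumption 2.2.1:**

(i) $\mu_{k+1}^{1/p}-\mu_k^{1/p}\to\kappa^{1/p}$ for some $p>1$ and $\kappa>0$.

(ii) For some $q$, $|b_k|\ge k^{-q}$ for all large $k$.

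(iii) The target $S_\varepsilon$ is closed and convex, and lies between the balls about $\mathbf x_*$ of radii $\sqrt\varepsilon/C_0$ and $C_0\sqrt\varepsilon$, where $C_0$ is independent of $\varepsilon$. ■

This assumption is in force throughout. The Appendix verifies it for the tube, with $p=4$ and $\kappa=\pi^4EI/m$.

Fix $\bar u>0$. Let $T(\varepsilon)$ be the infimum of the times at which $S_\varepsilon$ can be reached with $|u|\le\bar u$. Define

$$L=\log\frac1\varepsilon,\qquad n=\frac{L}{2p\log L},\qquad g_p=\frac{\sqrt\pi\,\Gamma(1+1/p)}{\Gamma(1/2+1/p)},$$

and, for $0<\tau\le1$,

$$\Phi(\tau)=\max_{t\ge0}(t-\tau\sinh t)=\operatorname{artanh}\sqrt{1-\tau^2}-\sqrt{1-\tau^2}.$$

Direct calculation gives

$$\tau\Phi'(\tau)=-\sqrt{1-\tau^2},\qquad \tau\le e^{-\Phi(\tau)}\le \frac{e\tau}2,\qquad \Phi(\tau)\ge\tfrac13(1-\tau^2)^{3/2}.\tag{2.2.2}$$

## 2.3 SUMMARY AND CONTRIBUTIONS

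The results have a common explanation. Meeting the tolerance amounts to cancelling about $n$ slow modes, and each cancellation takes time $2c$.

**Chapter 3:** We reduce the problem to a moment problem and prove the estimates needed for lower bounds.

**Chapter 4:** We show that $T(\varepsilon)\,\varepsilon^{c/(pT(\varepsilon))}$ converges to an explicit constant that is independent of $\bar u$, $\Theta_*$ and $b$ (Theorem 4.2.1). We also find the exponential order of the least input for horizons from a fixed $T_0>0$ up to any fixed fraction of $T(\varepsilon)$ (Theorem 4.3.1).

**Chapter 5:** We show that, away from the final time $T$, the time-optimal control switches at the asymptotic rate $\frac1{\pi c}\sqrt{t/(T-t)}$ (Theorem 5.3.2).

**Chapter 6:** We determine the asymptotic minimum time for conforming Galerkin models with zero tolerance (Theorem 6.1.1).

# CHAPTER 3. THE MOMENT PROBLEM

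## 3.1 TRANSCRIPTION

In all proofs we take $c$ as the unit of time. This replaces $\kappa$ by $c^2\kappa$ and preserves Assumption 2.2.1. The letter $C$ denotes constants independent of $\varepsilon$, $N$ and $T$.

For a control on $[0,T]$, put

$$v(s)=u(T-s),\qquad F(z)=\int_0^Te^{-zs}v(s)\,ds.$$

Extending $v$ by zero corresponds to waiting at rest before starting. Hence the reachable sets increase with $T$.

The *exponents* of mode $k$ are the roots $\lambda_k,\Lambda_k$ of $z^2-\mu_kz+\mu_k$. They have positive real parts, and $(\lambda_k-1)(\Lambda_k-1)=1$. Fix $k_0\ge2$ such that, for $k>k_0$, the $\mu_k$ are strictly increasing, $\mu_k\ge5$, and $|b_k|\ge k^{-q}$. For these $k$ we have $1<\lambda_k<2$ and $\Lambda_k-\lambda_k\ge\mu_k/3$.

At time $T$,

$$\dot\Theta=F(0),\quad \Theta=-F'(0),\quad \dot w_k+\Lambda_kw_k=b_kF(\lambda_k),\quad \dot w_k+\lambda_kw_k=b_kF(\Lambda_k).\tag{3.1.1}$$

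Consequently there is a $q'$ such that $\mathbf x(T)\in S_\varepsilon$ implies

$$|F(\lambda_k)|\le k^{q'}\sqrt\varepsilon,\qquad k>k_0.\tag{3.1.2}$$

Call an exponent *exceptional* unless it is one of the $\lambda_k$, $k>k_0$. Suppose that $F(0)=0$, that $F'(0)=-\Theta_*$, and that $F$ vanishes at the exceptional exponents, with multiplicity. Then the first $k_0$ modes end at rest, and (3.1.1) gives

$$\|\mathbf x(T)-\mathbf x_*\|\le C\sup_{k>k_0}|F(\lambda_k)|.\tag{3.1.3}$$

## 3.2 POLYNOMIALS ON THE SLOW SPECTRUM

**Definition:** A strictly decreasing positive sequence $\{\xi_k\}$ is *regular* if $\xi_{k+1}^{-1/p}-\xi_k^{-1/p}\to\chi^{-1/p}$ for some $\chi>0$. Its *radius* is $\rho=e\,g_p(\chi/4)^{1/p}$. ■

A regular sequence satisfies $\xi_k\sim\chi k^{-p}$ and $\xi_k-\xi_{k+1}\ge\xi_k/(Ck)$.

Put $\zeta(z)=(z-1)/(z+1)$ and $\zeta_k=\zeta(\lambda_k)$ for $k>k_0$. We have $1/(\lambda_k-1)=\mu_k+O(1)$ and $1/\zeta_k=2\mu_k+O(1)$. Thus $\{\lambda_k-1\}$ and $\{\zeta_k\}$ are regular, and the second has radius

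$$\rho_0=e\,g_p(8\kappa)^{-1/p}.$$

**Lemma 3.2.1:** Let $\{\xi_k\}$ be regular with radius $\rho$.

(a) If $\rho'>\rho$, then for all large $N$ there is a monic polynomial $P$ of degree $N$, with nonnegative zeros, such that $\sup_k|P(\xi_k)|\le(\rho'/N)^{pN}$.

(b) If $0<\rho'<\rho$, then for all large $N$ there is a set $Z_N$ of $N+1$ terms, with indices $O(N)$, such that $\prod_{\xi'\in Z_N\setminus\{\xi\}}|\xi-\xi'|\ge(\rho'/N)^{pN}$ for each $\xi\in Z_N$.

**Proof:** Let $a=g_p^p$, and let $\omega_s$ be the arcsine probability measure on $[0,as^{-p}]$. Set

$$\nu=\int_0^1\omega_s\,ds,\qquad \nu_\infty=\int_0^\infty\omega_s\,ds.$$

Since $\frac2\pi\int_0^{\pi/2}\cos^{2/p}\vartheta\,d\vartheta=1/g_p$, we have $\nu_\infty((y,\infty))=y^{-1/p}$. Also $\nu\le\nu_\infty$, with equality on $(a,\infty)$.

For the arcsine law on $[0,l]$, the integral of $\log|y-\cdot|$ equals $\log(l/4)$ when $y\in[0,l]$ and is at least $\log(y/4)$ when $y>l$. Hence, for $y\ge0$,

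$$U(y):=\int\log|y-y'|\,d\nu(y')\ge\max\{U_0,\log(y/4)\},\qquad U_0=\log(a/4)+p,$$

and $U=U_0$ on $[0,a]$. Note that $\chi e^{U_0}=\rho^p$.

(a) Rescale to $y_k=N^p\xi_k/\chi$. The measures $N^{-1}\sum\delta_{y_k}$ converge to $\nu_\infty$ on each $[\delta,\infty)$, $\delta>0$. Take as zeros all $y_k>a$, and place the remaining zeros in $[0,a]$ so that the normalized zero counting measures converge to $\nu$.

The bound $y_k\le C(N/k)^p$ makes $\log^+y$ uniformly integrable. By upper semicontinuity of the logarithmic kernel, the rescaled polynomial is at most $e^{N(U_0+o(1))}$ on $[0,a]$. It vanishes at every $y_k>a$. Scaling back proves (a).

(b) For small $\delta>0$, let $\nu_\delta$ be the restriction of $\nu$ to $[\delta,\infty)$. Let $m_\delta$ be its mass and $U_\delta$ its potential. Since $U_\delta(y)\ge U(y)-(1-m_\delta)\log(1+y)$, we have $\liminf_{\delta\to0}\inf_{y\ge0}U_\delta\ge U_0$.

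Now put $y_k=(N/m_\delta)^p\xi_k/\chi$. Because $\nu_\delta\le\nu_\infty$, we can select $N+1$ points $y_k\ge\delta$ whose counting measures, multiplied by $m_\delta/N$, converge weakly to $\nu_\delta$. It suffices to choose the appropriate number in each cell of a slowly refined partition.

The selected indices are $O(N)$, so the points are $1/(CN)$-separated. Those within distance $r<1$ of a given point therefore contribute at least $-CNr\log(e/r)$ to the sum of logarithms of distances from it. Truncating the logarithm and letting $r\to0$ gives

$$\liminf_{N\to\infty}\ \min_j\frac{m_\delta}N\sum_{k\ne j}\log|y_j-y_k|\ge\inf U_\delta .$$

Scale back and take $\delta$ small. ■

## 3.3 FROM VALUES TO COEFFICIENTS

**Lemma 3.3.1:** Let $\{\xi_k\}$ be regular with radius $\rho$. Fix $0<\rho'<\rho$, $R\ge1$ and $q'$. The following holds for all large $N$. Suppose that $D\ge1$ and that $f(\xi)=\sum f_j\xi^j$ satisfies

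$$|f_j|\le DR^{j-N}\ \ (j>N),\qquad |f(\xi_k)|\le k^{q'}(\rho'/N)^{pN}\ \ (\xi_k<1/R).$$

Then $|f_j|\le DR^{j-N}$ for all $j$.

**Proof:** Discard finitely many terms so that $R\xi_k<1$ and $\prod(1-R\xi_k)^{-1}\le3/2$. Choose $\rho''\in(\rho',\rho)$. Apply Lemma 3.2.1(b) with a number between $\rho''$ and $\rho$, choosing $Z_j$ arbitrarily for small $j$. Lagrange's formula for divided differences gives

$$|f[Z_j]|\le C(j/\rho'')^{pj}(\rho'/N)^{pN}.$$

For large $N$ we have $R\le(N/\rho'')^p$. Hence, for $j\le N$,

$$R^{N-j}|f[Z_j]|\le C(\rho'/\rho'')^{pN}\le\tfrac12 .$$

On the other hand, $f[Z_j]=f_j+\sum_{i\ge1}h_i(Z_j)f_{j+i}$, where the $h_i$ are the complete symmetric polynomials. By our choice of nodes, $\sum_{i\ge1}h_i(Z_j)R^i\le\frac12$. The finite number $\Sigma=\sup_jR^{N-j}|f_j|$ thus satisfies $\Sigma\le\max\{D,(1+\Sigma)/2\}$. Therefore $\Sigma\le D$. ■

**Corollary 3.3.2:** Fix $0<\gamma<1/4$ and $K>0$, and let $N=\lfloor(1-\gamma)n\rfloor$. For small $\varepsilon$, if $T\le3N$, $\mathbf x(T)\in S_\varepsilon$ and $\|v\|_1\le(4N/T)^N$, then

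$$\Big|\int_0^Ts^je^{-s}v(s)\,ds\Big|\le j!\,e^{-Kn},\qquad 0\le j\le(1-2\gamma)n.$$

**Proof:** Take $f(\xi)=F(1+\xi)$ and $\xi_k=\lambda_k-1$. For $j>N$,

$$|f_j|\le\|v\|_1T^j/j!\le(4e)^N3^{j-N}.$$

Since $pN\log N\sim(1-\gamma)L/2$, we have $\sqrt\varepsilon\le(\rho'/N)^{pN}$ for any fixed $\rho'>0$ and small $\varepsilon$. By (3.1.2), Lemma 3.3.1 applies with $D=(4e)^N$ and any fixed $R\ge3$. Take $R$ large. ■

## 3.4 THE TIME NEEDED TO PLACE ZEROS

**Lemma 3.4.1:** Let $F$ be the Laplace transform of a real measure on $[0,T]$ with total variation $\|v\|$. If $F$ vanishes at $z_1,\dots,z_N>0$, with multiplicity, then for all $Y>0$,

$$|F(0)|\le\|v\|\exp\Big(\frac{TY}2-\sum_k\operatorname{arsinh}\frac Y{z_k}\Big).$$

**Proof:** The even function $F(z)F(-z)$ is an entire function $G(y)$ of $y$, where $y^2=z^2+Y^2$. We have

$$2(\operatorname{Re}z)^2=|z^2|+\operatorname{Re}z^2\le|y^2|+\operatorname{Re}y^2=2(\operatorname{Re}y)^2.$$

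Hence $|e^{-Ty}G(y)|\le\|v\|^2$ for $\operatorname{Re}y\ge0$. The function $G$ vanishes at $y_k=(z_k^2+Y^2)^{1/2}$. Dividing by the corresponding Blaschke factors and setting $y=Y$ gives

$$F(0)^2\le\|v\|^2e^{TY}\prod_k\frac{y_k-Y}{y_k+Y}.$$

The $k$th factor equals $\exp(-2\operatorname{arsinh}(Y/z_k))$. ■

**Lemma 3.4.2:** Let $\tau=T/(2N)\in(0,1]$. There is a real polynomial $P$ of degree less than $N$ such that, with an absolute constant $C$:

(i) $|1-P(s)e^{-s}|\le e^{-N\Phi(\tau)}$ on $[0,T]$;

(ii) $|P^{(j)}(0)|\le C^N$ for all $j$;

(iii) if $\tau\ge\frac12$, then $\|sP(s)e^{-s}\|_{L^2(0,\infty)}\le CN^{3/2}e^{N\Phi(\tau)}$.

**Proof:** (i) Apply Lemma 3.4.1 with all $z_k=1$ and $Y=\sinh t$, and optimize over $t$. A measure of unit variation that annihilates $s^je^{-s}$, $j<N$, has integral at most $e^{-N\Phi(\tau)}$ in modulus. The Hahn-Banach Theorem gives (i).

(ii) Let $P_0$ be the Taylor polynomial of $e^s$ of degree $N-1$. By (i) and (2.2.2), $|P-P_0|\le(CT/N)^N$ on $[0,T]$. By Bernstein's growth inequality, the same bound holds on $|s|\le T$ after multiplication by $6^N$. Cauchy's estimates and $j!\le N^j$ give

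$$|(P-P_0)^{(j)}(0)|\le C^N(T/N)^{N-j}\le(2C)^N,\qquad j<N.$$

(iii) Write $s=\frac T2(1+\cosh\omega)$ with $\operatorname{Re}\omega>0$. The function

$$\log|P(s)e^{-s}|-N\operatorname{Re}(\omega-\tau\sinh\omega)$$

is subharmonic and bounded above off $[0,T]$. Its boundary values are at most $\log2$. Thus $|P(s)|e^{-s}\le2e^{N(\omega-\tau\sinh\omega)}$ for real $s>T$. This is at most $2e^{N\Phi(\tau)}$, and for $\omega\ge4$ it is at most $2e^{-s/8}$. Integration gives (iii). ■

# CHAPTER 4. MINIMUM TIME AND MINIMUM TORQUE

## 4.1 CONSTRUCTION OF CONTROLS

Let $J_N$ be the Bessel function of the first kind. We use its product formula, the bound $|J_N|\le1$ on $\mathbb R$, and the fact that its first positive zero exceeds $N$ [Wat.1].

**Lemma 4.1.1:** For $N\ge1$ and $0<\tau\le1$, $J_N(N\tau)\ge e^{-N\Phi(\tau)}/(3\sqrt N)$.

**Proof:** By the product formula, $y=\tau\frac d{d\tau}\log J_N(N\tau)$ decreases on $(0,1]$ from $y(0+)=N$. Bessel's equation reads $\tau y'+y^2=N^2(1-\tau^2)$. By continuity, $y\ge N\sqrt{1-\tau^2}$. Thus $J_N(N\tau)e^{N\Phi(\tau)}$ is nondecreasing, by (2.2.2). Its limit at $0$ is $N^Ne^{-N}/N!\ge1/(3\sqrt N)$. ■

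**Lemma 4.1.2:** Let $P$ be monic of degree $N\ge1$ with nonnegative zeros. Let $0<\sigma\le N$ and $d,d_1>0$. Put $\Delta=\sqrt N\,e^{N\Phi(\sigma/N)}$. There is a control of duration $T=2\sigma+d+3d_1$ such that

$$\|u\|_\infty\le C_d\,d_1^{-2}\Delta,\qquad \|\mathbf x(T)-\mathbf x_*\|\le C_d\min\{\Delta,C^N\}\sup_{k>k_0}|P(\zeta_k)|.$$

**Proof:** The product $\prod(1-z/\lambda)$ over the exceptional exponents is entire and bounded by $C\exp(C|z|^{1/p})$. Take a real Gevrey function of order $p'\in(1,p)$, supported in $[0,d]$, with integral one. Its Laplace transform is $O(\exp(-|z|^{1/p'}/C))$ on the imaginary axis.

Let $\Pi$ be the product of this transform and the infinite product. By the Paley-Wiener Theorem, $\Pi$ is the transform of a bounded real function supported in $[0,d]$. Thus $\Pi(0)=1$ and $|\Pi|\le C_d$ for $\operatorname{Re}z\ge0$.

Next define

$$W(z)=e^{-\sigma z}(1+z)^N\,\frac{J_N(\sigma\sqrt{1-z^2})}{(1-z^2)^{N/2}J_N(\sigma)}.$$

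Then $W(0)=1$, and $e^{\sigma z}W$ is entire of exponential type $\sigma$. On the imaginary axis, $|W|\le1/J_N(\sigma)\le3\Delta$. By the Phragmén-Lindelöf principle, this bound holds for $\operatorname{Re}z\ge0$. On $[1,2]$, the power series of $J_N$, Lemma 4.1.1 and (2.2.2) also give

$$|W|\le3^N\,\frac{(\sigma/2)^Ne^{2\sigma}}{N!}\cdot3\sqrt N\,(N/\sigma)^N\le C^N.$$

Set

$$F(z)=-\Theta_*\,z\,\frac{P(\zeta(z))}{P(-1)}\,W(z)\,\Pi(z)\Big(\frac{1-e^{-d_1z}}{d_1z}\Big)^3.$$

The zero of $W$ at $-1$ cancels the pole of $P(\zeta(z))$, so $F$ is entire. Since the zeros of $P$ are nonnegative, $|P(-1)|\ge1$ and $|P(\zeta)|\le|P(-1)|$ for $|\zeta|\le1$. It follows that

$$\int_{\mathbb R}|F(iy)|\,dy\le C_d\,d_1^{-2}\Delta.$$

By the Paley-Wiener Theorem, $F$ is the transform of a real function $v$ supported in $[0,T]$, and $v$ obeys the first bound. We have $F(0)=0$ and $F'(0)=-\Theta_*$, and $F$ vanishes at the exceptional exponents. The second bound follows from (3.1.3). ■

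## 4.2 MINIMUM TIME

**Theorem 4.2.1:** Under Assumption 2.2.1, for every fixed $\bar u>0$, $T(\varepsilon)$ is finite and

$$\lim_{\varepsilon\to0}T(\varepsilon)\,\varepsilon^{c/(pT(\varepsilon))}=T_*:=2e\,g_p\,c\,(8c^2\kappa)^{-1/p}.$$

Equivalently,

$$T(\varepsilon)=\frac{cL}{p\left[\log L-\log\log L+\log\frac{c}{pT_*}+o(1)\right]}.$$

In particular, $T(\varepsilon)\sim2cn$.

**Proof:** For fixed $\rho'>0$, let $N$ be the largest integer with $(\rho'/N)^{pN}\ge\sqrt\varepsilon$. Then $N\sim n$ and

$$\log\varepsilon=2pN\log(\rho'/N)+O(\log N).\tag{4.2.1}$$

*Upper bound.* Let $\rho'>\rho_0$. Obtain $P$ from Lemma 3.2.1(a) for $\{\zeta_k\}$, using a number between $\rho_0$ and $\rho'$. Apply Lemma 4.1.2 with $\sigma=N$, $d=1$ and $d_1=N^{1/3}$. The control is $O(N^{-1/6})$, and by (4.2.1) the terminal error is $o(\sqrt\varepsilon)$. Hence $T(\varepsilon)\le2N+O(N^{1/3})$. Finiteness for larger $\varepsilon$ follows by increasing $N$.

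*Lower bound.* Let $\rho'<\rho_0$ and $N'=N-\lceil\sqrt N\rceil$. Define $T<2N'$ by $N'\Phi(T/2N')=3\log N$. By (2.2.2), $T=2N-O(\sqrt N)$. Suppose that a control with $|v|\le\bar u$ reaches $S_\varepsilon$ at time $T$.

The Laguerre functions $e_j(s)=\sqrt2\,e^{-s}L_j(2s)$ are orthonormal on $(0,\infty)$. Put $f_j=\int_0^Tve_j\,ds$. The generating function of the Laguerre polynomials gives

$$\sum_jf_j\zeta^j=\frac{\sqrt2}{1-\zeta}\,F\Big(\frac{1+\zeta}{1-\zeta}\Big),\qquad|\zeta|<1.$$

Since $|f_j|\le\bar u\sqrt T$ and (3.1.2) holds, Lemma 3.3.1 applies to $\{\zeta_k\}$ with $R=2$ and $D=1+\bar u\sqrt T$. It yields

$$\Big(\sum_{j\le N'}f_j^2\Big)^{1/2}\le C\sqrt N\,2^{-\sqrt N}.$$

Take $P$ from Lemma 3.4.2, with $N'$ in place of $N$. The function $sP(s)e^{-s}$ lies in the span of $e_0,\dots,e_{N'}$ and has norm $O(N^{9/2})$. Therefore

$$|\Theta(T)|\le\Big|\int_0^Ts(1-Pe^{-s})v\,ds\Big|+\Big|\int_0^TsPe^{-s}v\,ds\Big|\le\bar uT^2N^{-3}+CN^52^{-\sqrt N}.$$

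The right side tends to zero, whereas $\Theta(T)\to\Theta_*>0$. Hence $T(\varepsilon)\ge2N-O(\sqrt N)$.

*Conclusion.* For $\varepsilon<1$, the function $T\mapsto T\varepsilon^{1/(pT)}$ is increasing. By (4.2.1), its value at $T=2N+O(\sqrt N)$ tends to $2\rho'$. Let $\rho'\to\rho_0$ from both sides and restore the unit of time. Taking logarithms gives $cL/(pT)=\log(T/T_*)+o(1)$, which is equivalent to the second formula. ■

For the tube,

$$T_*=\frac{2e\,\Gamma(5/4)}{\sqrt\pi\,\Gamma(3/4)}\Big(\frac{mc^2}{8EI}\Big)^{1/4}.$$

The torque bound, the slewing angle and the tip mass do not appear.

## 4.3 MINIMUM TORQUE

We now drop the bound $\bar u$. For $1\le r\le\infty$, let $\mathcal U_r(T,\varepsilon)$ be the infimum of $\|u\|_{L^r(0,T)}$ over the controls with $\mathbf x(T)\in S_\varepsilon$.

**Theorem 4.3.1:** Let Assumption 2.2.1 hold, and fix $T_0>0$ and $0<\tau_0<1$. As $\varepsilon\to0$,

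$$\log\mathcal U_r(T,\varepsilon)=(1+o(1))\,n\,\Phi\Big(\frac T{2cn}\Big),$$

uniformly for $T_0\le T\le2c\tau_0n$. In particular, for each fixed $T>0$,

$$\mathcal U_r(T,\varepsilon)=\varepsilon^{-1/(2p)+o(1)}.$$

**Proof:** Powers of $T$ contribute only $O(\log n)$ to the logarithm. It therefore suffices to bound $\mathcal U_\infty$ from above and $\mathcal U_1$ from below. By (2.2.2), $\Phi$ is $1$-Lipschitz in $\log\tau$, and $\Phi(T/2n)\ge\Phi(\tau_0)>0$. Thus changing $n$ and $T$ by factors $1+O(\gamma)$ changes $n\Phi(T/2n)$ by a factor $1+O(\gamma)$. Fix a small $\gamma>0$.

For the upper bound, let $N=\lceil(1+\gamma)n\rceil$ and take $P$ from Lemma 3.2.1(a). Apply Lemma 4.1.2 with $d=d_1=\gamma T_0/4$ and $2\sigma=T-\gamma T_0$. The terminal error is at most

$$C^NN^{-pN}=\varepsilon^{(1+\gamma+o(1))/2},$$

so the target is reached. Moreover $\log\|u\|_\infty\le N\Phi(\sigma/N)+O(\log N)$.

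For the lower bound, let $N=\lfloor(1-\gamma)n\rfloor$ and $N'=\lfloor(1-2\gamma)n\rfloor$, and let $v$ reach $S_\varepsilon$. If $\|v\|_1>(4N/T)^N$, then $\|v\|_1\ge e^{N\Phi(T/2N)}$ by (2.2.2), as required.

Otherwise Corollary 3.3.2 applies. Take $P$ from Lemma 3.4.2 with $N'$ in place of $N$. By parts (i) and (ii) of that lemma,

$$|\Theta(T)|\le T\|v\|_1e^{-N'\Phi(T/2N')}+n^2C^ne^{-Kn}.$$

For large $K$ the last term tends to zero. Hence $\log\|v\|_1\ge N'\Phi(T/2N')-O(\log n)$. Now let $\gamma\to0$.

Finally, for fixed $T$ we have $n\Phi(T/2n)\sim n\log n\sim L/(2p)$. ■

For the tube in fixed time, the least peak torque is $\varepsilon^{-1/8+o(1)}$ and the least input energy $\int u^2$ is $\varepsilon^{-1/4+o(1)}$.

# CHAPTER 5. SWITCHING TIMES

In this chapter $\bar u$ is fixed and $T=T(\varepsilon)$. Thus $T\sim2n$ in our units.

## 5.1 THE SWITCHING FUNCTION

**Lemma 5.1.1:** For small $\varepsilon$, the time-optimal control exists, is unique, and is given by $v=\bar u\operatorname{sgn}\varphi$. Here $\varphi=\ell+\psi$, the function $\ell$ is affine, and

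$$\psi(s)=\psi_0(s)+\sum_{k>k_0}\big(a_ke^{-\lambda_ks}+a_k'e^{-\Lambda_ks}\big),$$

where $\psi_0$ is a combination of the impulse responses of the first $k_0$ modes and their derivatives. The absolute values of all coefficients of $\psi$ sum to at most $C\varepsilon^{-1/2}$, and

$$\|\psi\|_{L^1(0,\infty)}=1,\qquad\|\ell\|_{L^1(0,T)}\le2,\qquad\|\varphi\|_{L^1(0,T)}\to0.\tag{5.1.1}$$

**Proof:** Existence follows from weak\* compactness of the controls and weak closedness of $S_\varepsilon$. The reachable set at time $T$ misses the interior of $S_\varepsilon$, since otherwise a truncation of $v$ would reach $S_\varepsilon$ sooner. Hence some $\eta\ne0$ separates these two convex sets, with $\langle\eta,\cdot\rangle$ smaller on the reachable set.

By (3.1.1), $\langle\eta,\mathbf x(T)\rangle=\int_0^T\varphi v\,ds$ with $\varphi$ of the stated form. The slope of $\ell(s)=\alpha s+\beta$ is the first component of $\eta$. Since $b\in H$ and $\Lambda_k-\lambda_k\ge\mu_k/3$, the coefficients of $\psi$ have absolute sum at most $C\|\eta\|$. Separation and Assumption 2.2.1(iii) give

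$$\bar u\,\|\varphi\|_{L^1(0,T)}+\sqrt\varepsilon\,\|\eta\|/C_0\le\alpha\Theta_*.\tag{5.1.2}$$

Thus $\alpha>0$, so $\varphi$ is a nonzero analytic function on $\operatorname{Re}s>0$. Every optimal control maximizes $\int\varphi v$, and therefore equals $\bar u\operatorname{sgn}\varphi$.

Since $\|\ell\|_{L^1(0,T)}\ge\alpha T^2/4$, (5.1.2) gives $\|\varphi\|_{L^1(0,T)}\le CT^{-2}\|\ell\|_{L^1(0,T)}$. Hence $\|\ell\|_{L^1(0,T)}\le2\|\psi\|_{L^1(0,\infty)}$ for small $\varepsilon$. Normalize $\eta$ so that the last norm is one. This gives (5.1.1), and (5.1.2) then gives $\|\eta\|\le C\varepsilon^{-1/2}$. ■

## 5.2 AN UPPER BOUND ON THE NUMBER OF ZEROS

For $t>0$, the set $D_t=\{z:|\zeta(z)|\le e^{-t}\}$ is the disc with center $\coth t$ and radius $1/\sinh t$. Only finitely many exponents are nonreal, and the real ones exceed $1$. Fix $t_0>0$ such that all exponents lie in $D_{t_0}\cup[1,\infty)$.

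**Lemma 5.2.1:** For $0<t<t_0$, locally uniformly in $|\arg\xi|<\pi/6$,

$$\limsup_{\varepsilon\to0}\frac1n\log|\psi(T\xi)|\le V_t(\xi):=t+2\,\frac{|\xi|-\cosh t\,\operatorname{Re}\xi}{\sinh t}.\tag{5.2.1}$$

Moreover, for every $\delta>0$,

$$\liminf_{\varepsilon\to0}\int_{(1-\delta)T}^{(1+\delta)T}|\psi|\,ds>0\qquad(\delta<1).\tag{5.2.2}$$

**Proof:** The transform $\hat\psi(z)=\int_0^\infty e^{zs}\psi(s)\,ds$ extends to the right half-plane, away from the exponents and the point $1$, as a sum of partial fractions. By (5.1.1), $|\hat\psi|\le1$ on the imaginary axis.

Let $k_1=\lfloor n/\log n\rfloor$ and $r=2\zeta_{k_1}$. Let $B$ be the Blaschke product of the right half-plane whose zeros are all the exponents other than the $\lambda_k$, $k>k_1$. It converges because $\sum1/\Lambda_k<\infty$.

On the annulus $r\le|\zeta(z)|<1$, the function $B\hat\psi$ is holomorphic and bounded by $C\varepsilon^{-1/2}/r$. Indeed, $B$ cancels the poles at its zeros, and the remaining poles are at distance at least $r/2$. Write this bound as $r^{-N}$, with $N$ real. Since $\log(1/r)\sim p\log n$, we have $N\sim n$. The two-constants theorem now gives

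$$|B(z)\hat\psi(z)|\le|\zeta(z)|^{-N}\quad\text{on the annulus}.$$

Let $\Gamma_t$ be the boundary of $D_t+\{z:|\arg z|\le\pi/4\}$. It consists of a circular arc and two rays, and it surrounds all the exponents. On $\Gamma_t$ we have $|\zeta|\ge e^{-t}$ and $|z-\lambda|\ge|\lambda|/C_t$ for every exponent $\lambda$. Summing over the zeros of $B$,

$$\log\frac1{|B(z)|}=\frac12\sum\log\Big(1+\frac{4\operatorname{Re}z\operatorname{Re}\lambda}{|z-\lambda|^2}\Big)\le C_t\,k_1\operatorname{Re}z .$$

Termwise integration represents $\psi(s)$, for $|\arg s|<\pi/4$, as $(2\pi i)^{-1}\int_{\Gamma_t}e^{-zs}\hat\psi(z)\,dz$ with the appropriate orientation. Put $s'=s-C_tk_1$. If $|\arg s'|\le\pi/6$ and $|s'|\ge1$, then $|e^{-zs'}|$ decays exponentially along both rays. Its maximum over $D_t$ is explicit, and we obtain

$$|\psi(s)|\le C_t\exp\Big(Nt+\frac{|s'|-\cosh t\,\operatorname{Re}s'}{\sinh t}\Big).\tag{5.2.3}$$

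Since $k_1=o(n)$ and $T\sim2n$, this proves (5.2.1).

For real $s$, the exponent in (5.2.3) is $Nt-s'\tanh(t/2)$. Choosing $t$ so small that $t<2(1+\delta)\tanh(t/2)$ shows that $\int_{(1+\delta)T}^\infty|\psi|\to0$.

On $[0,T]$ we have $\psi=-\ell+o(1)$ in $L^1$. For affine functions, $\int_0^T|\ell|\le C_\delta\int_{(1-\delta)T}^T|\ell|$. Together with $\|\psi\|_{L^1(0,\infty)}=1$, these facts prove (5.2.2). ■

The Marchenko-Pastur law [Mar.1], scaled to $[0,1]$, is the probability measure

$$d\,\mathrm{MP}(\xi)=\frac2\pi\sqrt{\frac{1-\xi}{\xi}}\,d\xi .$$

We use the following compactness theorem [Hor.1, Theorem 4.1.9]. Let a sequence of subharmonic functions on a domain be locally uniformly bounded above, and suppose that it does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U$. Along this subsequence, the upper limit of the suprema over any compact set is at most the supremum of $U$ there.

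**Lemma 5.2.2:** For each compact interval $I\subset(0,1]$, the number of zeros of $\varphi(T\xi)$ in $I$ is at most $n\,\mathrm{MP}(I)+o(n)$.

**Proof:** Write $\xi=\cosh^2(\omega/2)$, where $\omega=t+i\vartheta$, $t\ge0$ and $|\vartheta|\le\pi$. Then

$$2|\xi|=\cosh t+\cos\vartheta,\qquad 2\operatorname{Re}\xi=1+\cosh t\cos\vartheta.$$

With this value of $t$, $V_t(\xi)$ equals

$$V(\xi):=t-\sinh t\cos\vartheta=\operatorname{Re}(\omega-\sinh\omega).$$

The function $V$ is continuous, vanishes on $[0,1]$, and is harmonic elsewhere. Let $\Omega$ be the intersection of the sector $|\arg\xi|<\pi/6$ with the ellipse $t<t_0$. It contains $(0,1]$, and $\Omega\setminus(0,1]$ is connected.

Consider any sequence $\varepsilon\to0$. By Lemma 5.2.1 and the compactness theorem, a subsequence of $n^{-1}\log|\psi(T\xi)|$ converges to a subharmonic function $U\le V$ on $\Omega$. By (5.2.2), $\sup_{[1-\delta,1+\delta]}U\ge0$ for all small $\delta$. Upper semicontinuity gives $U(1)\ge0$.

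We claim that $U=V$ off $(0,1]$. If not, the nonnegative superharmonic function $V-U$ is strictly positive there. In the coordinate $\omega$, a slit neighborhood of $\xi=1$ contains a half-disc centered at $0$. Comparison with the harmonic measure of an arc gives $V-U\ge t/C$ near $\omega=0$. But $V\le t\vartheta^2/2$ there. Hence $U<0$ almost everywhere near $\xi=1$. This contradicts $U(1)\ge0$ and the sub-mean-value inequality, and proves the claim.

By (5.1.1), $\ell(T\xi)$ is uniformly bounded on $\Omega$. Thus $n^{-1}\log|\varphi(T\xi)|$ converges to $V$ in measure on $\{V>0\}$. Pass to a further subsequence that converges to a subharmonic function $\tilde U$.

Near each point of $(0,1)$,

$$V=t(1-\cos\vartheta)+O(t^3),$$

which is positive off the real axis. Hence $\tilde U=V$ near $(0,1)$, and $\tilde U(1)\ge0$ by upper semicontinuity.

The zero counting measures of $\varphi(T\xi)$, divided by $n$, converge vaguely to the Riesz measure of $\tilde U$. This measure has no atom at $1$, since $\tilde U(1)>-\infty$. On $(0,1)$, the jump of the normal derivative of $V$ shows that it equals $\pi^{-1}(1-\cos\vartheta)\,d\vartheta$, $0<\vartheta<\pi$. With $\xi=\cos^2(\vartheta/2)$, this is $d\,\mathrm{MP}(\xi)$. Since the original sequence was arbitrary, the lemma follows. ■

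## 5.3 THE LIMIT LAW

Lemma 5.2.2 would still allow the zeros to be complex or of even order. The moment conditions exclude this.

**Lemma 5.3.1:** Let $0<\gamma<1/4$ and $0<\delta\le e^{-7/\gamma}$. For small $\varepsilon$, $v$ changes sign at least $(1-3\gamma)n$ times in $(\delta T,T)$.

**Proof:** Suppose that there are fewer sign changes, located at the points $T\xi_i$. The monic polynomial

$$P(\xi)=\xi^{\lfloor\gamma n\rfloor}\prod_i(\xi-\xi_i)$$

has degree at most $(1-2\gamma)n$, and its coefficients have absolute sum at most $2^n$. Corollary 3.3.2 applies to $v$. Taking $K=7$ and using $j!\le T^j$ for $j\le n$, we get

$$\Big|\int_0^TP(s/T)e^{-s}v(s)\,ds\Big|\le2^ne^{-7n}<e^{-6n}.$$

On $(\delta T,T)$ the integrand has constant sign, and $|v|=\bar u$. By the Korkin-Zolotarev inequality, a monic polynomial of degree $j$ has $L^1$ norm at least $4(l/4)^{j+1}$ on an interval of length $l$. Thus $\int_{1/2}^1|P|\ge8^{-n}/2$. On $[0,\delta]$ we have $|P|\le\delta^{\lfloor\gamma n\rfloor}$. The same integral therefore has modulus at least

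$$\bar uT\Big(\tfrac12\,8^{-n}e^{-T}-\delta^{\lfloor\gamma n\rfloor}\Big).$$

Since $T\le3n$ and $8e^3<e^6$, this exceeds $e^{-6n}$ for large $n$, a contradiction. ■

**Theorem 5.3.2:** Let Assumption 2.2.1 hold, and fix $\bar u>0$. For small $\varepsilon$, the time-optimal control is unique and bang-bang. For every fixed $y\in(0,1)$, its number of switches in $[0,yT(\varepsilon)]$ is

$$\frac{T(\varepsilon)}{\pi c}\Big(\arcsin\sqrt y-\sqrt{y(1-y)}+o(1)\Big),\qquad\varepsilon\to0.$$

**Proof:** The first statement is Lemma 5.1.1. Since $v$ runs in reversed time, we must count the sign changes of $\varphi(T\xi)$ in $I=[1-y,1]$. By Lemma 5.2.2, there are at most $n\,\mathrm{MP}(I)+o(n)$.

For the reverse inequality, take $\delta<1-y$ in Lemma 5.3.1 and apply Lemma 5.2.2 to $[\delta,1-y]$. The number of sign changes in $I$ is at least

$$(1-3\gamma)n-n\,\mathrm{MP}([\delta,1-y])-o(n)\ge(\mathrm{MP}(I)-3\gamma)\,n-o(n).$$

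Let $\gamma\to0$. Finally, $n\sim T(\varepsilon)/(2c)$ and

$$\mathrm{MP}(I)=\frac2\pi\Big(\arcsin\sqrt y-\sqrt{y(1-y)}\Big).\qquad■$$

# CHAPTER 6. DISCRETIZATION

## 6.1 GALERKIN MODELS WITH ZERO TOLERANCE

Let $H'\subset D(A^{1/2})$ be finite dimensional. The Galerkin model on $H'$ has the form (2.2.1), with $A$ replaced by the operator $A'$ of the restricted quadratic form and $b$ by its projection. Examples are modal truncations and the Hermite cubic elements of [Bak.1].

Let $Q$ be the number of distinct eigenvalues of $A'$ whose eigenspaces are not orthogonal to $b$. Let $T_{H'}$ be the minimum time in which the model reaches $\mathbf x_*$ exactly, with $|u|\le\bar u$.

**Theorem 6.1.1:** Under Assumption 2.2.1(i), for fixed $\bar u>0$ and uniformly over the subspaces $H'$,

$$T_{H'}=2cQ+O\big(Q^{1/3}\log^{2/3}Q\big),\qquad Q\to\infty.$$

**Proof:** List the $Q$ excited eigenvalues as $\mu_1'<\dots<\mu_Q'$, with exponents $\lambda_k',\Lambda_k'$. By the min-max principle, $\mu_k'\ge\mu_k$. The state $\mathbf x_*$ is reached if and only if $F(0)=0$, $F'(0)=-\Theta_*$, and $F$ vanishes at both exponents of each mode, doubly when they coincide.

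For the upper bound, use the construction of Lemma 4.1.2 with

$$P(\zeta)=\prod_{k_0<k\le Q}(\zeta-\zeta(\lambda_k')),\qquad\sigma=N=Q-k_0,\qquad d=1,\qquad d_1=N^{1/3}.$$

Every exponent has modulus at least $\min\{1,\sqrt{\mu_1}\}$, and $\Lambda_k'\ge\mu_k/2$ for $k>k_0$. Hence the bound on $\Pi$ is independent of $H'$. The resulting control is $O(N^{-1/6})$ and reaches $\mathbf x_*$ in time $2Q+O(Q^{1/3})$.

For the lower bound, let a control reach $\mathbf x_*$ at time $T\le3Q$. Since $F(0)=0$, the function $F(z)/z$ is the transform of $s\mapsto\int_0^sv$ on $[0,T]$, which has $L^1$ norm at most $\bar uT^2$. It equals $-\Theta_*$ at $0$ and vanishes at $\lambda_k'$ for $k_0<k\le Q$.

Since $1/\lambda_k'=1-1/\Lambda_k'$, we have $\sum_{k_0<k\le Q}1/\lambda_k'\ge Q-C$. Lemma 3.4.1 and the inequality $\operatorname{arsinh}y\ge y-y^3/6$ give

$$\frac{TY}2\ge(Q-C)Y-\frac{QY^3}6-C\log Q.$$

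Take $Y=(Q^{-1}\log Q)^{1/3}$. ■

Thus, with zero tolerance, the minimum times of the discrete models diverge linearly in the number of excited frequencies.

# CHAPTER 7. CONCLUSION

For the linear Kelvin-Voigt tube, the tolerance determines the asymptotic behavior of the whole solution. As it tends to zero, the leading terms of the minimum time and of the switching density depend on the structure only through the retardation time and the growth exponent of the spectrum.

The results have three limitations.

(1) They are asymptotic. For the lightly damped tube of [Bak.1], $c=0.01$ s and $T_*\approx0.034$ s. Read as an approximation, Theorem 4.2.1 reaches the computed time of $0.79$ s only near $\varepsilon=10^{-430}$. Our results therefore cast no doubt on the computations at $\varepsilon=10^{-4}$.

(2) Theorem 5.3.2 does not count switches in a final interval of length $o(T)$, where the fast modes must be controlled.

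(3) We have treated one input and linear dynamics. We make no claim about the model with centrifugal terms or about state-space constraints.

# APPENDIX. TRANSCRIPTION OF THE TUBE

**Lemma A.1:** The problem of Section 2.1 satisfies Assumption 2.2.1, with $p=4$ and $\kappa=\pi^4EI/m$.

**Proof:** Let $H=L^2(0,1)\times\mathbb R$, with squared norm $m\int_0^1w^2+Mw_1^2$. Let $A$ be the operator of the closed form $EI\int_0^1(w'')^2$ on the pairs $(w,w(1))$ with $w\in H^2$ and $w(0)=w'(0)=0$. It is positive with compact resolvent, and

$$A(w,w(1))=\Big(\frac{EI}m\,w'''',\ -\frac{EI}M\,w'''(1)\Big).$$

Then (2.1.1)-(2.1.2) is (2.2.1) with $b=-(x,1)$. The four terminal inequalities define a target satisfying (iii).

Write $\mu=EI\beta^4/m$. The conditions $\phi(0)=\phi'(0)=\phi''(1)=0$ determine an eigenfunction up to a factor:

$$\phi=\cosh\beta x-\cos\beta x-\frac{\cosh\beta+\cos\beta}{\sinh\beta+\sin\beta}\,(\sinh\beta x-\sin\beta x).$$

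The remaining condition, $-\phi'''(1)=(M/m)\beta^4\phi(1)$, becomes

$$1+\cos\beta\cosh\beta=\frac Mm\,\beta\,(\cosh\beta\sin\beta-\sinh\beta\cos\beta).$$

Divide by $(M/m)\beta\cosh\beta$. The equation becomes $\sin\beta-\cos\beta=O(1/\beta)$, and the error term has derivative $O(1/\beta)$. Hence $\beta_{k+1}-\beta_k\to\pi$, which is (i).

The quotient in the formula for $\phi$ is $1+O(e^{-\beta})$, so these eigenfunctions are uniformly bounded. Integration by parts gives

$$\mu\,\langle(x,1),(\phi,\phi(1))\rangle=EI\int_0^1x\phi''''\,dx-EI\phi'''(1)=EI\phi''(0)=2EI\beta^2.$$

Thus $|b_k|\ge1/(Ck^2)$, and (ii) holds with $q=3$. ■
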